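\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MN}{\mathrm{MN}}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\bern}{\mathrm{Bern}}
\newcommand{\argmin}{\mathop{\rm arg\,min}}

\title{Context-dependent self-exciting point processes:\\ a short proof of the risk bounds in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marked autoregressive point processes describe networks in which the effect of an event depends on its content. Zheng, Raskutti, Willett and Mark (2020) showed that a group-penalized likelihood recovers such a network with squared error of order $s\log M/T$, provided that $T\gtrsim\rho^2\log M$. Here $M$ is the number of nodes, $s$ the number of edges, $\rho$ the largest in-degree and $T$ the length of the series. We give a shorter proof. Their boundedness assumption, together with the penalty, already keeps the error in a ball of constant radius. Once this is used, their theorem for the multinomial model needs neither a localization argument nor an eigenvalue bound on a cone, and it holds for every $T$. The same lemmas prove their two logistic-normal theorems. The one for constant event probabilities omits a dependence on those probabilities. We show that it is false as printed and prove a corrected form.
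\end{abstract}

\section{Introduction}

Posts on social media, news stories and neural spikes all provoke or suppress later events elsewhere in a network. Such events often carry a \emph{mark}, for instance the topic of a post, and the pattern of influence can change from one kind of mark to another. \citet{zheng2020} studied how to estimate these context-dependent networks from one trajectory under two models:
\begin{enumerate}
\item[(i)] \textbf{Multinomial model:} a mark is one of $K$ categories.
\item[(ii)] \textbf{Logistic-normal model:} a mark is a probability vector over the $K$ categories. The chance that an event occurs is either constant or a function of the past.
\end{enumerate}
Their theorem for the multinomial model is the template for the other two. Its proof first assumes that the error is small, so that the loss is curved. It places the error in a cone and proves a restricted eigenvalue bound on that cone. A convexity lemma then justifies the initial assumption. The eigenvalue bound and this last step each require a lower bound on $T$.

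\paragraph{High-dimensional setting:}
The number of nodes may far exceed $T$. The constants of \citet{zheng2020} are allowed to depend on the total influence received by a node, that is, on the penalty norm $\|\theta\|_R$ of that node's parameter $\theta$. Our proof makes fuller use of this quantity. If the node has $\rho$ parents, optimality of the estimator bounds its error $\Delta$ by
\[
\|\Delta\|_R\le 4N,\qquad N=\min\{\|\theta\|_R,\ \sqrt{\rho}\,\|\Delta\|_F\}.
\]
The first term of the minimum is a constant. Hence the loss is curved on the whole segment from the truth to the estimate, and the fluctuation of the Gram matrix costs no more than a multiple of the penalty level $\lambda$ times $N$. This gives $\|\Delta\|_F^2\lesssim\lambda N$. The second term of the minimum then yields the theorem.

\subsection{Contributions}
\begin{itemize}
\item We prove the multinomial theorem directly, with explicit constants and without its condition on $T$ (Theorem~\ref{thm:mult}). The localization argument and the restriction to a cone disappear. One variance identity replaces the separate calculations for the Hessian and the design covariance.
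\item We deduce both logistic-normal theorems using one further lemma. For event probabilities that depend on the past, we recover the full statement and add a version for every $T$ (Theorem~\ref{thm:past}).
\item For constant event probabilities $q_m$, our bound contains a factor depending on $\min_m q_m(1-q_m)$ (Theorem~\ref{thm:const}). Appendix~\ref{app:counter} shows that no estimator satisfies the printed bound, which has no such factor.
\end{itemize}

\subsection{Related Work}
The closest work is \citet{zheng2020}. All comparisons refer to that preprint. A longer version appeared as \citet{zheng2021}, and we claim no priority over it for the correction in Theorem~\ref{thm:const}. For unmarked processes, \citet{hall2016} and \citet{mark2018} combine martingale concentration with a lower bound on conditional second moments, and \citet{pandit2019} treat several lags. The general theorems in these three papers also require $T$ to exceed a threshold that grows with the sparsity.

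The individual tools used here are known. Lemma~\ref{lem:basic} is a form of the basic inequality for the Lasso \citep{bickel2009}. Its two readings correspond to taking the empty support and the true support in Lemma~1 of \citet{negahban2012}. Using an $\ell_1$ radius to absorb a squared $\ell_1$ term into the penalty is an idea of \citet{loh2012,loh2015}, who impose the radius as a constraint on the estimator. Here it comes from the model. Lemma~\ref{lem:design} keeps the part of the eigenvalue argument of \citet{zheng2020} that does not involve the cone, and rests on the entrywise comparison of Gram matrices used by \citet{geer2009}. The rescaling in Section~\ref{sec:proof-past} is a standard use of convexity \citep{geer2008}. Our contribution is to observe that, for these processes, these tools make the rest of the original argument unnecessary.

Section~\ref{sec:models} recalls the models, Section~\ref{sec:theory} states the bounds, and Section~\ref{sec:proofs} proves them.

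\section{Problem Formulation and Estimators}\label{sec:models}

Let $M\ge2$ and $T\ge1$. We observe $X^0,\dots,X^T\in\R^{MK}$. The block $X^t_m\in\R^K$ is zero if node $m$ has no event at time $t$, and is a probability vector otherwise. The initial state is arbitrary. We write $\cF_t$ for the history up to time $t$, and $\E_t$ for expectation given $\cF_t$.

For a matrix $U=(U_1,\dots,U_M)$ made of $M$ blocks of $K$ columns each, let $\|U\|_R=\sum_j\|U_j\|_F$. Since $\|X^t_j\|_2\le1$,
\begin{equation}\label{eq:pred}
\|UX^t\|_2\le\|U\|_R .
\end{equation}
We store the network tensor $A$ as matrices $A_1,\dots,A_M$ of this form, where block $j$ of $A_m$ has entries $A_{mkjk'}$ and describes the influence of node $j$ on node $m$. Thus $\|A\|_R=\sum_m\|A_m\|_R$ and $\|A\|_F^2=\sum_m\|A_m\|_F^2$. As in \citet{zheng2020}, the intercepts $\nu$ and $\eta$ below are known. Our bounds hold for every minimizer of the objectives that follow.

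\subsection{Multinomial Model}
Given $\cF_t$, the blocks $X^{t+1}_m$ are independent. With $u=A_mX^t+\nu_m\in\R^K$, the block $X^{t+1}_m$ takes the values $0,e_1,\dots,e_K$ with probabilities proportional to $1,e^{u_1},\dots,e^{u_K}$. Put $f(u)=\log(1+\sum_ke^{u_k})$ and
\[
L^{\MN}_m(U)=\frac1T\sum_{t=0}^{T-1}\Big[f(UX^t+\nu_m)-\langle UX^t+\nu_m,X^{t+1}_m\rangle\Big].
\]
The estimator is
\begin{equation}\label{eq:est-mult}
\widehat A\in\argmin_{A'}\ \sum_mL^{\MN}_m(A'_m)+\lambda\|A'\|_R .
\end{equation}

\subsection{Logistic-normal Model}
Here $A_m$ has $K-1$ rows and $X^{t+1}_m=w^{t+1}_mZ^{t+1}_m$. The probability vector $Z^{t+1}_m$ is determined by its log-ratios
\[
Y^{t+1}_m=\Big(\log\frac{Z^{t+1}_{mk}}{Z^{t+1}_{mK}}\Big)_{k<K}=A_mX^t+\nu_m+\varepsilon^{t+1}_m .
\]
Given $\cF_t$, the variables $w^{t+1}_m\sim\mathrm{Bernoulli}(q^{t+1}_m)$ and $\varepsilon^{t+1}_m\sim\mathcal N(0,\Sigma)$, $1\le m\le M$, are all independent. The matrix $\Sigma$ is positive definite. Let
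\[
L^{\LN}_m(U)=\frac1{2T}\sum_{t=0}^{T-1}w^{t+1}_m\|Y^{t+1}_m-UX^t-\nu_m\|_2^2 .
\]

\paragraph{Constant $q^t=q$:} The estimator is
\begin{equation}\label{eq:est-const}
\widehat A\in\argmin_{A'}\ \sum_mL^{\LN}_m(A'_m)+\lambda\|A'\|_R .
\end{equation}
If no event occurs at times $1,\dots,T$, we take $\widehat A=0$.

\paragraph{$q^t$ depending on the past:} Let $g(u)=\log(1+e^u)$ and $q^{t+1}_m=g'(B_mX^t+\eta_m)$, where $B_m\in\R^{1\times MK}$. Define
\[
L^{\bern}_m(V)=\frac1T\sum_{t=0}^{T-1}\Big[g(VX^t+\eta_m)-(VX^t+\eta_m)w^{t+1}_m\Big],\qquad
R_\alpha(A,B)=\sum_m\left\|\begin{pmatrix}\sqrt\alpha\,A_m\\ \sqrt{1-\alpha}\,B_m\end{pmatrix}\right\|_R .
\]
For a weight $\alpha\in[0,1]$, the estimator is
\begin{equation}\label{eq:est-past}
(\widehat A,\widehat B)\in\argmin_{A',B'}\ \sum_m\Big[\alpha L^{\LN}_m(A'_m)+(1-\alpha)L^{\bern}_m(B'_m)\Big]+\lambda R_\alpha(A',B').
\end{equation}

\section{Theoretical Guarantees}\label{sec:theory}

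The bounds involve the following quantities.
\begin{itemize}
\item[(i)] \textbf{Sparsity:} $\rho_m$ is the number of nonzero blocks of $A_m$, $\rho=\max_m\rho_m$ and $s=\sum_m\rho_m$.
\item[(ii)] \textbf{Boundedness:} $R_{\max}=\max_{m,k}\sum_j\max_{k'}|A_{mkjk'}|$ and $r=K^{3/2}R_{\max}$. Then
\begin{equation}\label{eq:radius}
\|A_m\|_R\le\sum_k\sum_j\sqrt K\max_{k'}|A_{mkjk'}|\le r .
\end{equation}
\item[(iii)] \textbf{Noise:} $\delta=4K\sqrt{\log M/T}$. In the logistic-normal model, $\sigma>0$ is a fixed number with $\sigma^2\ge\max_k\Sigma_{kk}=\|\Sigma\|_\infty$. Equality is the default choice.
\end{itemize}
When $q^t$ depends on the past, (i) and (ii) refer to $A_m$ with the row $B_m$ appended.

\subsection{Multinomial Model}

\begin{thm}\label{thm:mult}
Consider the multinomial model and the estimator \eqref{eq:est-mult} with $\lambda\ge2\delta$. There is a constant $H$, depending only on $R_{\max}$, $\|\nu\|_\infty$ and $K$, such that for every $T\ge1$, with probability at least $1-6M^{-2}$,
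\begin{equation}\label{eq:node}
\|\widehat A_m-A_m\|_F^2\le\min\{H^2\rho_m\lambda^2,\ Hr\lambda\},\qquad
\|\widehat A_m-A_m\|_R\le4H\rho_m\lambda\qquad\text{for all }m.
\end{equation}
In particular, if $\lambda=CK\sqrt{\log M/T}$ with $C\ge8$, then on this event
\[
\|\widehat A-A\|_F^2\le(CKH)^2\,\frac{s\log M}{T},\qquad
\|\widehat A-A\|_R\le4CKH\,s\sqrt{\frac{\log M}{T}} .
\]
\end{thm}
\noindent The proof is in Section~\ref{sec:proof-mult}.

The last display is Theorem~1 of \citet{zheng2020} without the hypothesis $T\ge C_1\rho^2\log M$. The second term in the minimum also shows that, for bounded $R_{\max}$, $\|\nu\|_\infty$ and $K$, each $A_m$ is estimated consistently whenever $T/\log M\to\infty$ and $M\to\infty$, whatever its sparsity.

\subsection{Logistic-normal Model with Constant $q^t=q$}

Let $q_{\min}$ and $q_{\max}$ be the smallest and largest $q_m$. Put $\omega=\min_mq_m(1-q_m)$ and $T_m=\sum_{t=1}^Tw^t_m$.

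\begin{thm}\label{thm:const}
Suppose that $\omega>0$, and consider the estimator \eqref{eq:est-const} with $\lambda=8K\sigma\sqrt{\max_mT_m\log M/T^2}$. If $T\ge C_1\rho^2\log M/(\omega q_{\min})^2$, then with probability at least $1-8/M$,
\[
\|\widehat A-A\|_F^2\le\frac{C_2}{\omega^2}\,\frac{q_{\max}}{q_{\min}^2}\,\frac{s\log M}{T},\qquad
\|\widehat A-A\|_R\le\frac{C_3}{\omega}\,s\sqrt{\frac{q_{\max}}{q_{\min}^2}\,\frac{\log M}{T}} .
\]
The constants $C_1,C_2,C_3$ depend only on $R_{\max}$, $\|\nu\|_\infty$, $\sigma$, $\lambda_{\min}(\Sigma)$ and $K$.
\end{thm}
\noindent The proof is in Section~\ref{sec:proof-const}.

This differs from the printed Theorem~2 of \citet{zheng2020} in two places. In both, it agrees with what their argument gives. First, $\omega$ is absent from their statement. Their proof treats the least eigenvalue of $\Cov(X^{t+1}_m\mid\cF_t)$ as free of $q$. That eigenvalue is at most $q_m(1-q_m)/K$, because the coordinates of $X^{t+1}_m$ sum to $w^{t+1}_m$. Appendix~\ref{app:counter} shows that the statement without $\omega$ is false. Second, their $\lambda$ has $\max_k\Sigma_{kk}$ in place of $\sigma$, although their appendix derives the square root. Our statement covers the square root, and also covers the printed choice when $\max_k\Sigma_{kk}\ge1$.

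\subsection{Logistic-normal Model with $q^t$ Depending on the Past}

Let $C(\alpha)=8(\alpha\sigma^2+1-\alpha)^{1/2}$. Put $\beta=(1-\alpha)^{-1/2}$ if $\alpha<1$, and $\beta=1$ if $\alpha=1$.

\begin{thm}\label{thm:past}
Consider the estimator \eqref{eq:est-past} with $0\le\alpha\le1$ and $\lambda=C(\alpha)K\sqrt{\log M/T}$. If $T\ge C_1\beta^2\rho^2\log M$, then with probability at least $1-8/M$,
\begin{align*}
\alpha\|\widehat A-A\|_F^2+(1-\alpha)\|\widehat B-B\|_F^2&\le C_2\,C(\alpha)\,\frac{s\log M}{T},\\
R_\alpha(\widehat A-A,\widehat B-B)&\le C_3\,C(\alpha)\,s\sqrt{\frac{\log M}{T}} .
\end{align*}
For every $T\ge1$, the same holds with $\beta^2C_2$ and $\beta C_3$ in place of $C_2$ and $C_3$. The constants $C_1,C_2,C_3$ depend only on $R_{\max}$, $\|\nu\|_\infty$, $\|\eta\|_\infty$, $\sigma$, $\lambda_{\min}(\Sigma)$ and $K$.
\end{thm}
\noindent The proof is in Section~\ref{sec:proof-past}.

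The first assertion is Theorem~3 of \citet{zheng2020}, including the case $\alpha=1$ from their footnote. The second shows that the condition on $T$ serves only to keep the constants uniform as $\alpha\uparrow1$.

\section{Proofs}\label{sec:proofs}

Each objective is a sum of $M$ terms with separate variables, so we bound the error one node at a time. The four lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:mult}}\label{sec:proof-mult}

The first lemma is deterministic. In it, $\nabla_jL$ denotes block $j$ of the gradient.

\begin{lemma}[Basic inequality]\label{lem:basic}
Let $L$ be convex and differentiable, let $\lambda>0$, and let $\theta+\Delta$ minimize $L+\lambda\|\cdot\|_R$. Suppose that $\theta$ has at most $\rho_m$ nonzero blocks, $\|\theta\|_R\le r$, and $\max_j\|\nabla_jL(\theta)\|_F\le\lambda/2$. Put
\[
D=L(\theta+\Delta)-L(\theta)-\langle\nabla L(\theta),\Delta\rangle,\qquad
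N=\min\{r,\ \sqrt{\rho_m}\,\|\Delta\|_F\}.
\]
Then $D\le2\lambda N$ and $\|\Delta\|_R\le4N$.
\end{lemma}

The second is the Azuma--Hoeffding inequality for a single block.

\begin{lemma}[Deviation bound]\label{lem:dev}
Let $W^1,\dots,W^T$ be adapted matrices with at most $K^2$ entries, and let $v_1,\dots,v_T\ge0$ be constants. Suppose that each entry $\xi$ of $W^t$ satisfies $\E_{t-1}e^{a\xi}\le e^{a^2v_t/2}$ for all $a\in\R$. Then with probability at least $1-3M^{-4}$,
\[
\Big\|\frac1T\sum_{t=1}^TW^t\Big\|_F\le\delta\Big(\frac1T\sum_{t=1}^Tv_t\Big)^{1/2}.
\]
For martingale differences with entries in $[-1,1]$, one may take $v_t=1$.
\end{lemma}

The third compares $Q(U)=\frac1T\sum_{t=0}^{T-1}\|UX^t\|_2^2$ with its conditional mean. It assumes nothing about sparsity or $T$.

\begin{lemma}[Design bound]\label{lem:design}
Suppose that, for each $t$ and given $\cF_t$, the blocks of $X^{t+1}$ are independent with covariances at least $\kappa I$. Then with probability at least $1-3M^{-2}$,
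\[
\kappa\|U\|_F^2\le Q(U)+2\delta\|U\|_R^2\qquad\text{for all }U.
\]
\end{lemma}

Set $b=5r+\|\nu\|_\infty$ and $\gamma=e^{-b}(1+Ke^b)^{-2}$. For $\|u\|_\infty\le b$, let $Y$ take the values $0,e_1,\dots,e_K$ with probabilities $p_0,\dots,p_K$ proportional to $1,e^{u_1},\dots,e^{u_K}$. Then $\nabla f(u)=\E Y$ and $\nabla^2f(u)=\Cov(Y)$. For $x\in\R^K$, writing $x_0=0$,
\begin{equation}\label{eq:var}
x^\top\nabla^2f(u)\,x=\Var(x^\top Y)=\sum_{0\le k<l\le K}p_kp_l(x_k-x_l)^2\ge p_0\sum_{l=1}^Kp_lx_l^2\ge\gamma\|x\|_2^2 .
\end{equation}
By \eqref{eq:pred} and \eqref{eq:radius}, this applies at $u=A_mX^t+\nu_m$. So Lemma~\ref{lem:design} holds with $\kappa=\gamma$. By Lemma~\ref{lem:dev}, with probability at least $1-3M^{-2}$, all $M^2$ blocks
\[
\nabla_jL^{\MN}_m(A_m)=-\frac1T\sum_{t=0}^{T-1}\big(X^{t+1}_m-\E_tX^{t+1}_m\big)X_j^{t\top}
\]
have Frobenius norm at most $\delta\le\lambda/2$. We work on the intersection of these two events.

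Fix $m$ and apply Lemma~\ref{lem:basic} with $\theta=A_m$ and $\Delta=\widehat A_m-A_m$. It gives $\|\Delta\|_R\le4r$. By \eqref{eq:pred}, the segment from $A_mX^t+\nu_m$ to $\widehat A_mX^t+\nu_m$ therefore lies in $[-b,b]^K$. Taylor's formula and \eqref{eq:var} give $D\ge\frac\gamma2Q(\Delta)$. Hence
\[
\gamma\|\Delta\|_F^2\le Q(\Delta)+2\delta\|\Delta\|_R^2\le\frac{4\lambda N}{\gamma}+16\lambda N^2\le\Big(\frac4\gamma+16r\Big)\lambda N .
\]
That is, $\|\Delta\|_F^2\le H\lambda N$ with $H=4/\gamma^2+16r/\gamma$.

From $N\le r$ we get $\|\Delta\|_F^2\le Hr\lambda$. From $N\le\sqrt{\rho_m}\|\Delta\|_F$ we get $\|\Delta\|_F\le H\sqrt{\rho_m}\,\lambda$, and then $\|\Delta\|_R\le4N\le4H\rho_m\lambda$. This is \eqref{eq:node}, and summing over $m$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:const}}\label{sec:proof-const}

The squared loss for node $m$ uses only the times at which that node has an event. We therefore put
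\[
Q_m(U)=\frac1T\sum_{t=0}^{T-1}w^{t+1}_m\|UX^t\|_2^2 .
\]

\begin{lemma}[Design bound at event times]\label{lem:thin}
In either logistic-normal model, let $q_{\min},\omega>0$ be constants with $q^t_m\ge q_{\min}$ and $q^t_m(1-q^t_m)\ge\omega$ for all $m,t$. There is $\zeta\in(0,1]$, depending only on $R_{\max}$, $\|\nu\|_\infty$, $\sigma$, $\lambda_{\min}(\Sigma)$ and $K$, such that with probability at least $1-3M^{-1}-3M^{-2}$,
\[
\zeta\omega q_{\min}\|U\|_F^2\le Q_m(U)+3\delta\|U\|_R^2\qquad\text{for all }m\text{ and }U.
\]
\end{lemma}

The gradient blocks are
\begin{equation}\label{eq:score}
\nabla_jL^{\LN}_m(A_m)=-\frac1T\sum_{t=0}^{T-1}w^{t+1}_m\varepsilon^{t+1}_mX_j^{t\top}.
\end{equation}
Since $q$ is constant, the array $(w^t_m)_{t\ge1}$ is independent of $X^0$ and of the Gaussian noise. Condition on this array and apply Lemma~\ref{lem:dev} with $v_t=\sigma^2w^t_m$. With probability at least $1-3M^{-2}$, every block \eqref{eq:score} has norm at most $\sigma\delta\sqrt{T_m/T}\le\lambda/2$. Applied unconditionally to $w^t_m-q_m$, the same lemma gives $|T_m/T-q_m|\le\delta$ for all $m$ with probability at least $1-3M^{-3}$. These events and that of Lemma~\ref{lem:thin} hold together with probability at least $1-8/M$.

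If $\rho=0$, then $\widehat A=A=0$. This follows from Lemma~\ref{lem:basic} when $\lambda>0$, and from our convention when $\lambda=0$.

Now let $\rho\ge1$ and $\kappa=\zeta\omega q_{\min}$. With $C_1=(384K/\zeta)^2$, the hypothesis on $T$ reads $96\delta\rho\le\kappa$. In particular $\delta<q_{\min}$, so $0<\lambda\le2\sigma\delta\sqrt{2q_{\max}}$. Apply Lemma~\ref{lem:basic} with $\Delta=\widehat A_m-A_m$. Here $D=\frac12Q_m(\Delta)$, so
\[
\kappa\|\Delta\|_F^2\le4\lambda N+48\delta N^2\le4\lambda\sqrt{\rho_m}\,\|\Delta\|_F+\frac\kappa2\|\Delta\|_F^2 .
\]
Thus $\|\Delta\|_F\le8\lambda\sqrt{\rho_m}/\kappa$ and $\|\Delta\|_R\le32\lambda\rho_m/\kappa$. Insert the upper bound on $\lambda$ and sum over $m$. \qed

\subsection{Proof of Theorem~\ref{thm:past}}\label{sec:proof-past}

Now set $b=r+\|\eta\|_\infty+1$ and $\gamma=e^{-b}(1+e^b)^{-2}$. By \eqref{eq:var} in dimension one, $g''\ge\gamma$ on $[-b,b]$. Since $q^{t+1}_m(1-q^{t+1}_m)=g''(B_mX^t+\eta_m)$, Lemma~\ref{lem:thin} holds with $\omega=q_{\min}=\gamma$.

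Lemma~\ref{lem:dev} with $v_t=\sigma^2$ bounds each block \eqref{eq:score} by $\sigma\delta$. With $v_t=1$, it bounds each block
\[
\nabla_jL^{\bern}_m(B_m)=-\frac1T\sum_{t=0}^{T-1}(w^{t+1}_m-q^{t+1}_m)X_j^{t\top}
\]
by $\delta$. These bounds and that of Lemma~\ref{lem:thin} hold together with probability at least $1-3M^{-1}-9M^{-2}\ge1-8/M$.

Fix $m$, write $U=\widehat A_m-A_m$ and $V=\widehat B_m-B_m$, and use the variables
\[
\theta=\begin{pmatrix}\sqrt\alpha\,A_m\\ \sqrt{1-\alpha}\,B_m\end{pmatrix},\qquad
\Delta=\begin{pmatrix}\sqrt\alpha\,U\\ \sqrt{1-\alpha}\,V\end{pmatrix}.
\]
If $\alpha\in\{0,1\}$, omit the rows and terms of weight zero. In these variables the penalty is $\lambda\|\cdot\|_R$. The gradient of the loss at $\theta$ stacks $\sqrt\alpha\,\nabla L^{\LN}_m(A_m)$ and $\sqrt{1-\alpha}\,\nabla L^{\bern}_m(B_m)$, so its blocks have norm at most $\delta(\alpha\sigma^2+1-\alpha)^{1/2}=\lambda/2$. Hence Lemma~\ref{lem:basic} applies, with
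\[
D=\frac\alpha2Q_m(U)+(1-\alpha)\phi(1),\qquad
\phi(a)=L^{\bern}_m(B_m+aV)-L^{\bern}_m(B_m)-a\langle\nabla L^{\bern}_m(B_m),V\rangle .
\]
Take $a=1/(1+4\beta N)$. Then $\|aV\|_R\le a\beta\|\Delta\|_R\le1$, so Taylor's formula gives $\phi(a)\ge\frac\gamma2a^2Q(V)$. Since $\phi$ is convex and $\phi(0)=0$, we have $\phi(1)\ge\phi(a)/a$. Using $Q\ge Q_m$ and $a\gamma\le1$, we obtain $D\ge\frac{a\gamma}2Q_m(\Delta)$. Lemmas~\ref{lem:basic} and~\ref{lem:thin} now give
\[
\zeta\gamma^2\|\Delta\|_F^2\le\frac{4\lambda N}{\gamma}(1+4\beta N)+48\delta N^2 .
\]
Since $\lambda\ge2\delta\min\{\sigma,1\}$ and $\beta\ge1$, it follows that
\begin{equation}\label{eq:master}
\|\Delta\|_F^2\le H\lambda(N+\beta N^2),\qquad
H=\frac1{\zeta\gamma^2}\Big(\frac{16}\gamma+\frac{24}{\min\{\sigma,1\}}\Big).
\end{equation}

Let $C_1=(16HK\max\{\sigma,1\})^2$. If $T\ge C_1\beta^2\rho^2\log M$, then $H\lambda\beta\rho\le\frac12$. The term $H\lambda\beta N^2$ in \eqref{eq:master} is then at most $\frac12\|\Delta\|_F^2$, and so $\|\Delta\|_F\le2H\lambda\sqrt{\rho_m}$. For arbitrary $T$, the bound $N^2\le rN$ gives $\|\Delta\|_F\le(1+r)\beta H\lambda\sqrt{\rho_m}$ instead. In both cases $\|\Delta\|_R\le4\sqrt{\rho_m}\|\Delta\|_F$. Sum over $m$ and use $C(\alpha)^2\le8\max\{\sigma,1\}\,C(\alpha)$. \qed

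\section{Conclusion}

In these processes, bounded incoming influence keeps the conditional law of each node nondegenerate. Through the penalty, it also bounds the estimator. Using this second fact reduces the multinomial risk bound to a basic inequality, a variance identity and the Azuma--Hoeffding inequality, and removes its condition on the sample size. The logistic-normal bounds follow from the same lemmas and one more covariance bound.

\appendix

\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemmas in Section~\ref{sec:proof-mult}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Optimality and the gradient bound give $D\le\frac\lambda2\|\Delta\|_R+\lambda\|\theta\|_R-\lambda\|\theta+\Delta\|_R$. Add $\frac\lambda2\|\Delta\|_R$ to both sides and use the reverse triangle inequality in each block:
\[
D+\frac\lambda2\|\Delta\|_R\le\lambda\sum_j\big(\|\Delta_j\|_F+\|\theta_j\|_F-\|\theta_j+\Delta_j\|_F\big)\le2\lambda\sum_j\min\{\|\theta_j\|_F,\|\Delta_j\|_F\}.
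\]
The last sum is at most $r$. It has at most $\rho_m$ nonzero terms, so it is also at most $\sqrt{\rho_m}\|\Delta\|_F$. Since $D\ge0$ by convexity, both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Let $G=\frac1T\sum_tW^t$, padded with zeros to $K^2$ entries, and let $v=T^{-2}\sum_tv_t$. If $v=0$, then $G=0$ almost surely. Otherwise, successive conditioning gives $\E e^{az}\le e^{a^2v/2}$ for each entry $z$ of $G$. Hence $\Prob(|z|>x)\le2e^{-x^2/(2v)}$, and
\[
\E e^{z^2/(4v)}\le1+\int_1^\infty2y^{-2}\,dy=3 .
\]
Convexity of the exponential, applied to the average over the entries, gives $\E\exp\{\|G\|_F^2/(4K^2v)\}\le3$. By Markov's inequality, $\|G\|_F^2\le16K^2v\log M=\delta^2Tv$ with probability at least $1-3M^{-4}$. The last sentence of the lemma is Hoeffding's lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $\Gamma_{ij}=\frac1T\sum_{t=1}^T\big(X^t_iX_j^{t\top}-\E_{t-1}[X^t_iX_j^{t\top}]\big)$. By Lemma~\ref{lem:dev}, with probability at least $1-3M^{-2}$ we have $\|\Gamma_{ij}\|_F\le\delta$ for all $i,j$. On this event, for every $U$,
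\begin{equation}\label{eq:gram}
\Big|\sum_{i,j}\langle U_i\Gamma_{ij},U_j\rangle\Big|\le\delta\|U\|_R^2 .
\end{equation}
Conditional independence gives $\E_{t-1}[X^tX^{t\top}]\succeq\Cov(X^t\mid\cF_{t-1})\succeq\kappa I$. Therefore
\[
\frac1T\sum_{t=1}^T\|UX^t\|_2^2\ge\kappa\|U\|_F^2-\delta\|U\|_R^2 .
\]
By \eqref{eq:pred}, the left side is at most $Q(U)+\|U\|_R^2/T$. Finally, $1/T\le\delta$.
\end{proof}

\subsection{Proof of the Lemma in Section~\ref{sec:proof-const}}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $Z$ be the probability vector with log-ratios $\mu+S^{1/2}\xi$, where $\xi$ is standard Gaussian in $\R^{K-1}$. Define $\zeta$ as the infimum of $\E(x^\top Z)^2$ over the compact set
\[
\|x\|_2=1,\qquad\|\mu\|_\infty\le r+\|\nu\|_\infty,\qquad S\succeq\lambda_{\min}(\Sigma)I,\qquad\max_kS_{kk}\le\sigma^2 .
\]
The expectation is at most $1$, and it is continuous in $(x,\mu,S)$ by bounded convergence. It is positive because the support of $Z$ is the whole simplex, which spans $\R^K$. Hence $0<\zeta\le1$.

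If $w\sim\mathrm{Bernoulli}(p)$ is independent of $Z$, then for all $x\in\R^K$,
\[
\Var(w\,x^\top Z)=p\,\E(x^\top Z)^2-p^2(\E\,x^\top Z)^2\ge p(1-p)\,\zeta\|x\|_2^2 .
\]
So Lemma~\ref{lem:design} holds with $\kappa=\zeta\omega$.

By Lemma~\ref{lem:dev}, with probability at least $1-3M^{-1}$, all $M^3$ matrices $\frac1T\sum_{t=0}^{T-1}(w^{t+1}_m-q^{t+1}_m)X^t_iX_j^{t\top}$ have norm at most $\delta$. Using them in place of $\Gamma_{ij}$ in \eqref{eq:gram} gives
\[
Q_m(U)\ge q_{\min}Q(U)-\delta\|U\|_R^2 .
\]
Combining this with Lemma~\ref{lem:design} and $q_{\min}\le1$ proves the claim.
\end{proof}

\section{The Dependence on $q$ in Theorem~\ref{thm:const}}\label{app:counter}

This appendix is not used in the proofs above. Take $K=2$, $\Sigma=1$, $\nu=0$, $X^0=0$ and $q_m=q$ for all $m$. For $s=\rho=R_{\max}=1$, the printed Theorem~2 of \citet{zheng2020} asserts that, for all large $T$,
\begin{equation}\label{eq:printed}
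\Prob\Big(\|\widehat A-A\|_F^2>\frac{C_2\log M}{qT}\Big)\le CM^{-c},
\end{equation}
with $c,C,C_2$ independent of $q$, $M$ and $T$.

Let $T$ be large enough that $h=1/(2q\sqrt T)\le1$. Consider two networks whose only nonzero block is the influence of node $2$ on node $1$, equal to $(1,0)$ in one network and $(1,h)$ in the other. Both have $s=\rho=R_{\max}=1$, and their Frobenius distance is $h$. By the chain rule, the Kullback--Leibler divergence between the two laws of the data is
\[
\frac{h^2}2\sum_{t=0}^{T-1}\E\big[w^{t+1}_1(X^t_{22})^2\big]\le\frac{h^2q^2T}2=\frac18 .
\]
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $1/4$. An estimate cannot be at distance less than $h/2$ from both networks. So every estimator satisfies, under at least one of them,
\[
\Prob\Big(\|\widehat A-A\|_F^2\ge\frac1{16q^2T}\Big)\ge\frac38 .
\]
Choose $M$ with $CM^{-c}<3/8$, then $q<1/(16C_2\log M)$, and then $T$ large. This contradicts \eqref{eq:printed}.

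\end{document}
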